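\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\JS}{D_{\mathrm{JS}}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Capt}{\mathrm{Capture}}

\title{No Better Way to Disagree:\\ An Exact Ceiling for Disagreement-Based Review Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a two-regime Gaussian logit model, Bernardino and Aparicio observed that a review queue ordered by Jensen--Shannon disagreement misses far more errors than one ordered by entropy. We ask how much of that loss a better measure of disagreement could recover. We allow the Jensen gap and the pairwise Bregman divergence of every proper scoring rule, the logit variance, and every increasing, label-symmetric combination of these, chosen with full knowledge of the model. The main result gives the exact best error capture of this class in large ensembles, at every budget, when the ordinary scatter is at most one logit. For scores without ties, the ceiling lies strictly below entropy, and Jensen--Shannon disagreement attains it exactly when the budget is at most an explicit threshold. With the parameters of the original study, scatter ratios 4 to 6 and a 10\% budget, the ceiling is 39.2\% while entropy captures more than 81\%. At budget $b$, the supremum of this unavoidable loss is $1-b$. Allowing ties replaces the ceiling by its least concave majorant. Separately, for every fixed ensemble size we construct parameters and a budget at which entropy captures almost all errors and every score in the class captures almost none.
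\end{abstract}

\section{Introduction}
When an uncertainty score performs badly, a natural response is to change its formula. Ensemble disagreement has many formulas. Each proper scoring rule supplies at least two, and several can be merged into one ranking. A poor result for one formula therefore leaves a review team with a question. Was the formula at fault, or would the others have failed too?

Bernardino and Aparicio \cite{ba2026} give a setting in which this question can be answered. Their ensemble members share one source of ambiguity and scatter around it, more widely in a shifted regime than in an ordinary one. In their simulations, Jensen--Shannon (JS) disagreement captures 13 to 65 percentage points fewer errors than entropy at a 10\% budget. This is a numerical finding about one score. Their theoretical bound addresses a different matter, the information that scatter adds once the mean logit is known.

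Our main result is Proposition~\ref{prop:ceiling}. It determines the best error capture over a broad class of disagreement scores as the ensemble grows. The obstruction is that these scores agree with one another on certain comparisons. A shifted case outranks an ordinary case under all of them, even when it lies much farther from the decision boundary. We compute exactly how much farther it may lie. A queue without ties must pay for those shifted cases before it can admit the ordinary one, and a small budget runs out first.

The bound is uniform, so the score may change with the ensemble size, the budget and the model parameters. It is attained by an explicit score. It holds for mean-logit labels and for the mean-probability labels used in the simulations of \cite{ba2026}.

\section{Related work}

\subsection{Measures of disagreement}
Kotelevskii et al.\ \cite{kotelevskii2025} and Hofman, Sale and H\"ullermeier \cite{hofman2025} derive families of epistemic uncertainty measures from proper scoring rules. Mutual information, probability variance, the zero--one measure and expected pairwise Kullback--Leibler divergence are examples. Their experiments show that the choice within a family can matter. Wimmer et al.\ \cite{wimmer2023} ask that such measures increase under mean-preserving spreads. That requirement compares ensembles with equal means, whereas a queue must compare ensembles with different means.

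\subsection{Selective prediction}
The closest theoretical result is that of Hofman et al.\ \cite{hofman2025}. They show that total uncertainty is the best rejection criterion when expected loss is computed under the learner's own belief. Paplh\'am et al.\ \cite{paplham2026} characterise optimal selectors under constraints on coverage, risk and regret. These results identify good selectors. We instead bound what an entire family of measures can achieve. The belief argument also does not apply here, since the members are not posterior samples and entropy of their mean probability is not an optimal ranking. We know of no earlier lower bound on lost error capture that is uniform over scoring rules.

\subsection{Comparison tools}
Writing a scoring rule as a mixture of threshold rules is classical \cite{schervish1989,ehm2016}. Our sign-change arguments adapt the cut criterion of Karlin and Novikoff \cite{karlin1963} to unequal means, and our exchange argument follows the proof of the Neyman--Pearson lemma. We also use Pr\'ekopa's theorem that integrating a log-concave function over some of its variables gives a log-concave function \cite{prekopa1973}.

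\section{Materials and methods}

\subsection{The two-regime model}
We use the model of \cite{ba2026}. The label $y$ is uniform on $\{-1,+1\}$. The regime $z$ is ordinary ($z=0$) or shifted ($z=1$), with probabilities $\pi_0,\pi_1>0$. The $M\ge2$ members return
\[
a_m=L+\tau_z\xi_m,\qquad p_m=\sigma(a_m),\qquad L=y\mu+u,
\]
where $\sigma$ is the logistic function, $\mu,s>0$, $u\sim N(0,s^2)$ and $\xi_m\sim N(0,1)$. The variables $y,z,u,\xi_1,\dots,\xi_M$ are independent. Throughout we assume
\begin{equation}
0<\tau_0<\tau_1,\qquad \tau_0\le1 .
\label{eq:assume}
\end{equation}
Every setting in \cite{ba2026} has $\tau_0\le0.5$. The predicted label $\hat y$ is the sign of $\bar a$ or the sign of $\bar p-\frac12$, where bars denote member averages. All results hold for either choice.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We call $|L|$ the \emph{margin} of a case. The sign of $L$ is wrong with probability $e_s=\Phi(-\mu/s)$. Given margin $r$, it is wrong with probability $q(r)=(1+e^{2\mu r/s^2})^{-1}$, which is strictly decreasing. The share of all cases, and the share of these errors, with margin at most $r$ are
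\[
F(r)=\Phi\Big(\frac{r-\mu}{s}\Big)-\Phi\Big(\frac{-r-\mu}{s}\Big),\qquad
G(r)=\frac1{e_s}\int_0^r q\,dF=1-\frac1{e_s}\Phi\Big(\frac{-r-\mu}{s}\Big).
\]

\subsection{Disagreement scores}
A proper scoring rule has a convex generator $\psi$ on $(0,1)$. Its Jensen gap and its mean pairwise Bregman divergence are
\[
J_\psi=\frac1M\sum_m\psi(p_m)-\psi(\bar p),\qquad
B_\psi=\frac1{M^2}\sum_{m,n}\big[\psi(p_m)-\psi(p_n)-\psi'(p_n)(p_m-p_n)\big],
\]
with $\psi'$ the left derivative. If $H$ is binary entropy, $\psi=-H$ gives $\JS$ and the pairwise Kullback--Leibler divergence. The generators $p^2$ and $|p-\frac12|$ give probability variance and the zero--one measure as Jensen gaps.

For a random variable $X\in(0,1)$ with mean $\nu$, put $U(c)=\E(X-c)_+$ and $V(c)=\E(c-X)_+$. Define two \emph{profiles},
\begin{equation}
K(c)=\min\{U(c),V(c)\},\qquad
C(c)=\E[(X-\nu)\one\{X>c\}]=P(X\le c)U(c)+P(X>c)V(c).
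\label{eq:profiles}
\end{equation}
Since $V(c)-U(c)=c-\nu$, we have $K=V$ to the left of $\nu$ and $K=U$ to the right. Also $K(c)\le C(c)\le C(\nu)=K(\nu)$. Write $K_a,C_a$ for the profiles of a uniform draw from $p_1,\dots,p_M$. Expanding $\psi$ in the functions $(p-c)_+$ gives
\begin{equation}
J_\psi=\int K_a(c)\,\psi''(dc),\qquad B_\psi=\int C_a(c)\,\psi''(dc).
\label{eq:mixture}
\end{equation}

Let $S^2$ be the sample variance of the logits. Write $a\preceq a'$ if $K_a\le K_{a'}$, $C_a\le C_{a'}$ and $S^2(a)\le S^2(a')$. A \emph{disagreement score} is a Borel function $D:\mathbb R^M\to\mathbb R$ such that
\[
D(-a)=D(a),\qquad a\preceq a'\ \Longrightarrow\ D(a)\le D(a').
\]
The first condition treats the two labels alike. By Eq.~\eqref{eq:mixture}, the second holds for every nondecreasing function of $S^2$ and any collection of the $J_\psi$ and $B_\psi$. Sums, products, maxima, rank averages and fitted monotone models are all allowed. No continuity is required.

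\subsection{Review queues}
At budget $b\in(0,1)$, a score $D$ admits a case with probability $Q=\one\{D>t\}+\gamma\one\{D=t\}$, where $t$ and $\gamma\in[0,1]$ are chosen so that $\E Q=b$. We study the population version of the outcome in \cite{ba2026},
\[
\Capt_b(D)=\E[Q\mid\hat y\ne y].
\]
A score is \emph{tie-free} if its distribution has no atoms, and we then take $\gamma=0$. Every $J_\psi$ with strictly convex $\psi$ is tie-free, because it increases strictly when the $p_m$ are dilated about their mean. Ties need separate treatment, since a deliberately coarse score can use random tie-breaking to ignore part of the disagreement.

\section{Results}

\subsection{Which comparisons are forced?}
In a large ensemble, a case with $L=\ell$ and scatter $\tau$ has member probabilities distributed approximately as $\sigma(\ell+\tau\xi)$, with $\xi\sim N(0,1)$. Write $\nu(\ell,\tau)$, $U(c;\ell,\tau)$ and $V(c;\ell,\tau)$ for the corresponding quantities. For $x\ge0$, define the \emph{reach} $R(x)$ by
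\begin{equation}
V\big(\nu(x,\tau_0);R(x),\tau_1\big)=\kappa(x),\qquad
\kappa(x)=V\big(\nu(x,\tau_0);x,\tau_0\big).
\label{eq:reach}
\end{equation}
There is exactly one solution, because $V(c;\ell,\tau)$ falls strictly from $c$ to $0$ as $\ell$ runs over $\mathbb R$.

\begin{proposition}[The reach of a shifted case]\label{prop:reach}
The function $R$ is continuous and strictly increasing, and $R(x)>x$. For $0\le x\le\ell$, let $K_0,C_0$ be the profiles of $\sigma(x+\tau_0\xi)$ and $K_1,C_1$ those of $\sigma(\ell+\tau_1\xi)$.
(i) If $\ell<R(x)$, then $K_0<K_1$ and $C_0<C_1$ throughout $(0,1)$.
(ii) If $\ell>R(x)$, then $K_0(c)>K_1(c)$ at $c=\nu(x,\tau_0)$.
\end{proposition}

A shifted case with margin between $x$ and $R(x)$ is less likely to be wrong than an ordinary case with margin $x$. Every scoring rule nevertheless finds more disagreement in it.

\subsection{How many errors can disagreement capture?}
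Put $b_*=\pi_1F(R(0))$. For each budget define two margins $\rho_0<\rho_1$ by
\begin{equation}
\pi_0F(\rho_0)+\pi_1F(\rho_1)=b,\qquad
\begin{cases}\rho_0=0,&b\le b_*,\\ \rho_1=R(\rho_0),&b>b_*,\end{cases}
\label{eq:margins}
\end{equation}
and set
\[
\Gamma(b)=\pi_0G(\rho_0)+\pi_1G(\rho_1).
\]
By Proposition~\ref{prop:reach}, the margins are unique, continuous and nondecreasing in $b$, with $\rho_1\le R(\rho_0)$. The function $\Gamma$ extends continuously to $[0,1]$, with $\Gamma(0)=0$ and $\Gamma(1)=1$.

\begin{proposition}[The exact ceiling]\label{prop:ceiling}
Fix the model parameters and $b\in(0,1)$.
(i) With the supremum taken over all tie-free disagreement scores on $\mathbb R^M$,
\[
\lim_{M\to\infty}\ \sup_D\ \Capt_b(D)=\Gamma(b).
\]
(ii) If ties are allowed, the limit is $\widehat\Gamma(b)$, where $\widehat\Gamma$ is the least concave majorant of $\Gamma$ on $[0,1]$.
\end{proposition}

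Up to budget $b_*$, the best tie-free queue asymptotically contains only shifted cases. Its capture is then at most $\pi_1$, however easy the ordinary errors are to find by other means. At every budget, the value $\Gamma(b)$ is attained in the limit by
\begin{equation}
T(a)=\max_{|x|\le\rho_0}\frac{K_a(\nu(x,\tau_0))}{\kappa(|x|)},
\label{eq:best}
\end{equation}
a maximum of normalised Jensen gaps of threshold rules. For small budgets the familiar score does equally well.

\begin{proposition}[When JS disagreement is already best]\label{prop:js}
As $M\to\infty$, $\Capt_b(\JS)$ converges. Its limit equals $\Gamma(b)$ if $b\le b_*$ and is strictly smaller if $b>b_*$.
\end{proposition}

\begin{proposition}[The loss to entropy]\label{prop:loss}
As $M\to\infty$, $\Capt_b(H(\bar p))$ converges to a limit $\Gamma_H(b)$, and
\[
b\le\Gamma(b)<\Gamma_H(b)\qquad\text{for every }b\in(0,1).
\]
For every fixed $b$ and every fixed pair $\tau_0,\tau_1$ satisfying Eq.~\eqref{eq:assume},
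\[
\sup_{\mu,s,\pi_1}\big[\Gamma_H(b)-\Gamma(b)\big]=1-b .
\]
\end{proposition}

Thus any scatter ratio above one permits the extreme outcome. Entropy finds almost every error, and the best tie-free disagreement score does about as well as random order. At a 10\% budget, the unavoidable loss can approach 90 points and cannot exceed that value.

\subsection{The simulated parameters and small ensembles}

\begin{proposition}[The ceiling at the simulated parameters]\label{prop:numbers}
Let $\mu=1$, $s=0.5$, $\tau_0=0.3$ and $\pi_1=0.4$, as in the main grid of \cite{ba2026}. If $4\le\tau_1/\tau_0\le6$, then $b_*>0.1$, $\Gamma(0.1)=0.392$ to three decimals, and $\Gamma_H(0.1)>0.81$. At ratio 6, $\widehat\Gamma(0.1)<0.58$.
\end{proposition}

At these parameters, JS disagreement loses more than 41 points in the large-ensemble limit. No tie-free disagreement score recovers any of them. At ratio 6, even a score designed to exploit ties loses more than 23 points. The next result shows that the obstruction does not need many members.

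\begin{proposition}[Two members are enough]\label{prop:finite}
For every $M\ge2$ and $\epsilon>0$, there are model parameters and a budget $b$ such that $\Capt_b(H(\bar p))>1-\epsilon$, while $\Capt_b(D)<\epsilon$ for every disagreement score $D$, with or without ties.
\end{proposition}

The construction uses rare errors, a rare shifted regime and a small budget. Shifted cases often have one dissenting member, relative to how often their average is wrong. These cases fill the queue, while most errors are made unanimously in the ordinary regime. All six propositions are proved in the Appendix.

\section{Discussion}
The loss reported in \cite{ba2026} could have been a peculiarity of logarithmic scoring. The small-scatter expansion given there shows that JS disagreement weights logit variance by $\bar p(1-\bar p)$, which varies slowly near the boundary. One might hope to repair it with a generator whose curvature is concentrated at $\frac12$. Proposition~\ref{prop:reach} shows the limit of that repair. Widely scattered members cross the boundary from a distance, so no generator can confine its attention to cases with small margins.

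Monotonicity is essential. By the same expansion, $\JS/S^2$ is approximately proportional to $\bar p(1-\bar p)$ at small scatter, and so recovers the entropy ranking. It does this by penalising one kind of disagreement. More generally, a label-symmetric score that beats the relevant ceiling must sometimes prefer a case $a$ to a case $a'$ that has at least as much disagreement under every $J_\psi$, every $B_\psi$ and $S^2$.

\section{Conclusions and future work}
In the two-regime model, changing the measure of disagreement can improve a large ensemble's queue only up to an explicit ceiling. Among tie-free scores, the ceiling is always below entropy, and JS disagreement already reaches it at small budgets.

The exact ceiling is a limit. It gives no numerical bound for the ensembles of 3 to 50 members simulated in \cite{ba2026}, and Proposition~\ref{prop:finite} uses different parameters. Our proof needs $\tau_0\le1$. The results make no claim about scores that fail our monotonicity condition, as vote counts and reverse Bregman information may. Finding the ceiling at each finite $M$, and for more than two classes, remains open. For a trained ensemble, the profiles in Eq.~\eqref{eq:profiles} can be computed without labels, so the frequency of forced comparisons could be measured directly. We have not done so here.

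\begin{thebibliography}{9}
\bibitem{ba2026} C. Bernardino and J. T. Aparicio. Disagreeing for all the wrong reasons. arXiv:2611.37730, 2026.
\bibitem{kotelevskii2025} N. Kotelevskii, V. Kondratyev, M. Tak\'a\v{c}, \'E. Moulines and M. Panov. From risk to uncertainty: Generating predictive uncertainty measures via Bayesian estimation. In \emph{ICLR}, 2025. arXiv:2402.10727.
\bibitem{hofman2025} P. Hofman, Y. Sale and E. H\"ullermeier. Uncertainty quantification with proper scoring rules: Adjusting measures to prediction tasks. arXiv:2505.22538, 2025.
\bibitem{wimmer2023} L. Wimmer, Y. Sale, P. Hofman, B. Bischl and E. H\"ullermeier. Quantifying aleatoric and epistemic uncertainty in machine learning: Are conditional entropy and mutual information appropriate measures? In \emph{UAI}, 2023.
\bibitem{paplham2026} J. Paplh\'am, W. Waegeman, E. H\"ullermeier and V. Franc. Evaluating epistemic uncertainty: Beyond OOD detection and active learning. arXiv:2607.14817, 2026.
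\bibitem{schervish1989} M. J. Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics}, 17:1856--1879, 1989.
\bibitem{ehm2016} W. Ehm, T. Gneiting, A. Jordan and F. Kr\"uger. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society B}, 78:505--562, 2016.
\bibitem{karlin1963} S. Karlin and A. Novikoff. Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13:1251--1279, 1963.
\bibitem{prekopa1973} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.
\end{thebibliography}

\clearpage
\appendix
\section{Proofs}

Call a continuous function on a closed interval an \emph{arch} if it increases strictly and then decreases strictly. Either part may be empty. An arch that is nonnegative at both endpoints is positive between them.

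\medskip\noindent
\textbf{Proposition~\ref{prop:reach}.} Put $X_0=\sigma(x+\tau_0\xi)$ and $X_1=\sigma(\ell+\tau_1\xi)$. Use subscripts 0 and 1 for their means, their densities $f$ and their functions $U,V$. Let $t_0=\sigma^{-1}(\nu_0)\ge0$, $\delta=x-t_0$ and $\kappa=\kappa(x)=U_0(\nu_0)=V_0(\nu_0)$. Recall that $\sigma'$ is even, decreases on $[0,\infty)$ and satisfies $|(\ln\sigma')'|\le1$.

\emph{Step 1: the mean.} For $x\ge0$, the sum $\sigma(x+t)+\sigma(x-t)$ is nonincreasing in $t\ge0$, and strictly decreasing if $x>0$. The same therefore holds for $\nu(x,\tau)$ as a function of $\tau$. In particular, $\delta\ge0$. Since $v/(1+v)$ is concave, Jensen's inequality applied to $v=e^{-x-\tau_0\xi}$ gives $1-\nu_0\le\sigma(-x+\tau_0^2/2)$. Hence
\[
0\le\delta\le\tau_0^2/2 .
\]

\emph{Step 2: properties of $R$.} We have
\begin{equation}
V(\sigma(t);\ell,\tau)=\int_{-\infty}^{t}\sigma'(v)\Phi\Big(\frac{v-\ell}{\tau}\Big)dv,\qquad
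U(\sigma(t);\ell,\tau)=\int_t^{\infty}\sigma'(v)\Phi\Big(\frac{\ell-v}{\tau}\Big)dv.
\label{eq:UV}
\end{equation}
The first integral increases strictly with $\tau$ when $\ell\ge t$. Taking $t=t_0$ and $\ell=x$ shows that $R(x)>x$.

Let $\Psi(x,\ell)=V(\nu(x,\tau_0);\ell,\tau_1)-\kappa(x)$ and $A=x+\tau_0\xi$. Then $\partial_\ell\Psi<0$ and
\[
\partial_x\Psi=\E\sigma'(A)\,P(X_1\le\nu_0)+\operatorname{Cov}\big(\sigma'(A),\one\{A\le t_0\}\big).
\]
Let $Y_-$ and $Y_+$ be distributed as $|A-t_0|$ given $A\le t_0$ and given $A>t_0$. Their densities on $(0,\infty)$ are proportional to $e^{-(v+\delta)^2/(2\tau_0^2)}$ and $e^{-(v-\delta)^2/(2\tau_0^2)}$. The likelihood ratio is monotone, so they can be coupled with $Y_-\le Y_+$. Then $|t_0-Y_-|\le t_0+Y_+$, which gives $\sigma'(t_0-Y_-)\ge\sigma'(t_0+Y_+)$. The covariance is therefore nonnegative and $\partial_x\Psi>0$. By the implicit function theorem, $R$ is continuous and strictly increasing. If $\ell>R(x)$, then $K_1(\nu_0)\le V_1(\nu_0)<\kappa$, which proves (ii).

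\emph{Step 3: comparison at $\nu_0$.} From now on let $x\le\ell<R(x)$, so that $V_1(\nu_0)>\kappa$. By Eq.~\eqref{eq:UV},
\[
\tau^2\,\partial_\tau U(\nu_0;x,\tau)=\int_{-\delta}^{\infty}\sigma'(x+t)\,t\,\varphi(t/\tau)\,dt .
\]
For $\tau\ge\tau_0$, the right side divided by $\sigma'(x)\varphi(0)$ is at least
\[
\int_0^\infty te^{-t-t^2/(2\tau_0^2)}dt-\frac{e^{\delta}\delta^2}{2}
\ \ge\ \tau_0^2\Big(\int_0^\infty ve^{-v-v^2/2}dv-\frac{\sqrt e}{8}\Big)>0 .
\]
Here we used $\tau_0\le1$. The last integral equals $1-\sqrt{2\pi e}\,\Phi(-1)>0.34$, and $\sqrt e/8<0.21$. Since $U$ also increases with $\ell$, we obtain $U_1(\nu_0)>\kappa$.

\emph{Step 4: the profile $K$.} Both $V_1-V_0$ and $U_1-U_0$ have derivative $P(X_1\le c)-P(X_0\le c)$. This is positive and then negative, because $\tau_1>\tau_0$. Both differences are thus arches. The first vanishes at 0, the second vanishes at 1, and both are positive at $\nu_0$. Hence $V_1>V_0=K_0$ on $(0,\nu_0]$ and $U_1>U_0=K_0$ on $[\nu_0,1)$. On the first interval we also have $U_1\ge U_1(\nu_0)>\kappa\ge K_0$, and on the second $V_1\ge V_1(\nu_0)>\kappa\ge K_0$. So $K_1>K_0$.

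\emph{Step 5: the profile $C$.} The function $\ln(f_1/f_0)$ is a strictly convex quadratic in $\sigma^{-1}(c)$. It is negative at $c=\nu_0$. Indeed, $\ell-t_0\ge\delta$, and $\tau^{-1}e^{-\delta^2/(2\tau^2)}$ decreases strictly for $\tau\ge\tau_0>\delta$. Thus $f_1<f_0$ exactly on an interval containing $\nu_0$, and $f_1/f_0$ increases to the right of that interval. These facts and the two inequalities of Step 3 are preserved when each $X_i$ is replaced by $1-X_i$, which reflects the profiles. We may therefore assume $\nu_1\ge\nu_0$.

On $[\nu_0,\nu_1]$ we have $C_1\ge K_1=V_1\ge V_1(\nu_0)>\kappa\ge C_0$. On $[0,\nu_0]$,
\[
C_1(c)-C_0(c)\ge\int_0^c(\nu_0-p)\big(f_1(p)-f_0(p)\big)\,dp .
\]
The right side is an arch with endpoint values $0$ and $V_1(\nu_0)-\kappa>0$. On $(\nu_1,1)$, the derivative of $C_1-C_0$ has the sign of
\[
1-\frac{c-\nu_1}{c-\nu_0}\cdot\frac{f_1(c)}{f_0(c)} .
\]
This is positive while $f_1<f_0$ and decreases strictly afterwards. So $C_1-C_0$ is an arch on $[\nu_1,1]$, positive at $\nu_1$ and zero at 1. This proves (i).

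\medskip
Disagreement scores may be discontinuous and may depend on $M$. We therefore need the order $\preceq$ to hold exactly for finite ensembles, including at their most extreme members. In the next lemma $\xi,\xi'$ are vectors, and scalars are added to every coordinate.

\begin{lemma}\label{lem:finite}
Let $Z$ be a compact set of pairs $(x,\ell)$ with $0\le x\le\ell<R(x)$, and let $\epsilon>0$. For all large $M$ there is a set $\mathcal T_M=-\mathcal T_M\subset\mathbb R^M$ of standard Gaussian measure at least $1-\epsilon$ such that
\[
x+\tau_0\xi\ \preceq\ \ell+\tau_1\xi'\qquad\text{for all }\xi,\xi'\in\mathcal T_M\text{ and }(x,\ell)\in Z.
\]
\end{lemma}

\begin{proof}
Choose $0<\theta<1<\theta'$ with $\theta'/\tau_1^2<\theta/\tau_0^2$. Let $N(t)$ be the fraction of coordinates of $\xi$ above $t$. We claim that there is $j_0$, independent of $M$, such that with probability at least $1-\epsilon/4$, for all $t\ge j_0$,
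\begin{equation}
N(t)\le e^{-\theta t^2/2},\qquad\text{and}\qquad
N(t)\ge e^{-\theta't^2/2}\ \text{ whenever }\ e^{-\theta't^2/2}\ge1/M .
\label{eq:tails}
\end{equation}
Consider $t\in[j,j+1]$ for a large integer $j$. The first bound follows from $N(j)\le e^{-\theta(j+1)^2/2}$. By Markov's inequality, this fails with probability at most $\Phi(-j)e^{\theta(j+1)^2/2}$. The second bound is needed only if $1/M\le e^{-\theta'j^2/2}$. It follows from $N(j+1)\ge\Phi(-j-1)/2$, since $\Phi(-j-1)/2\ge e^{-\theta'j^2/2}$ for large $j$. By Chebyshev's inequality, this fails with probability at most $4/[M\Phi(-j-1)]\le4e^{-\theta'j^2/2}/\Phi(-j-1)$. Both failure bounds are summable in $j$, proving the claim.

Let $\mathcal T_M$ consist of the vectors $\xi$ for which both $\xi$ and $-\xi$ satisfy Eq.~\eqref{eq:tails}, the empirical distribution function is uniformly within $M^{-1/3}$ of $\Phi$, and $|S^2(\xi)-1|\le M^{-1/3}$. Its measure is at least $1-\epsilon$ for large $M$. Take $a=x+\tau_0\xi$ and $a'=\ell+\tau_1\xi'$ as in the statement. For large $M$, $S^2(a)\le S^2(a')$. The mean probabilities and the functions $U,V$ are averages of monotone functions of the noise with values in $[0,1]$. They, and by Eq.~\eqref{eq:profiles} both profiles, are thus uniformly within $O(M^{-1/3})$ of their population values. In particular, both mean probabilities lie in $[2\beta,1-2\beta]$ for some fixed $\beta>0$.

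Choose $t_1$, independent of $M$, so that $\sigma(t_1)\ge1-\beta$ and the following holds for all $t\ge t_1$ and $(x,\ell)\in Z$. Both $(t-x)/\tau_0$ and $(t-\ell)/\tau_1$ exceed $j_0$, and
\[
e^{-\theta(t-x)^2/(2\tau_0^2)}\le\beta\,e^{-\theta'(t-\ell)^2/(2\tau_1^2)} .
\]
Let $n(t),n'(t)$ be the fractions of logits of $a,a'$ above $t$. Either $n(t)=0$ or $n(t)\ge1/M$. In the latter case both parts of Eq.~\eqref{eq:tails} apply. Hence $n(t)\le\beta n'(t)$ for all $t\ge t_1$. At $c=\sigma(t)$ this gives
\[
K_a(c)=\int_t^\infty\sigma'(v)n(v)\,dv\le K_{a'}(c),\qquad
C_a(c)\le n(t)\le\beta n'(t)\le C_{a'}(c).
\]
The range $c<\sigma(-t_1)$ is symmetric, using right-continuity for $C$. On $[\sigma(-t_1),\sigma(t_1)]\times Z$, the population differences $K_1-K_0$ and $C_1-C_0$ are continuous and positive by Proposition~\ref{prop:reach}. Their minima exceed the $O(M^{-1/3})$ errors for large $M$.
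\end{proof}

\noindent
\textbf{Two facts about large ensembles.} Under either label rule, $P(\hat y\ne\operatorname{sign}L)\to0$ by the law of large numbers, because $\nu(L,\tau)-\frac12$ has the sign of $L$. Uniformly over queues, therefore,
\begin{equation}
\E[Q\mid\hat y\ne y]=\E[Q\,q(|L|)]/e_s+o(1).
\label{eq:limit}
\end{equation}
Write $W(r_0,r_1)=\one\{|L|\le r_z\}$. It has mass $\pi_0F(r_0)+\pi_1F(r_1)$ and limiting capture $\pi_0G(r_0)+\pi_1G(r_1)$.

Next, suppose that scores $D_M$ converge in probability to $D_\infty(L,z)$. Suppose also that an indicator $W$ of mass $b$ is \emph{separated} by $D_\infty$, meaning that, outside a null set, every case in $W$ has a strictly higher limiting score than every case outside it. Then the budget-$b$ queues $Q$ of $D_M$ satisfy $\E|Q-W|\to0$. To see this, put $\alpha=\E[(1-Q)W]=\E[Q(1-W)]$ and mark an independent case by primes. Then
\[
\alpha^2=\E[(1-Q)W\,Q'(1-W')]\le P(D_M\le D_M',\,W=1,\,W'=0)\to0 .
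\]

\medskip\noindent
\textbf{Proposition~\ref{prop:ceiling}.} \emph{Upper bound in (i).} Let $Q=Q_M$ be any $\{0,1\}$-valued Borel functions that are even and nondecreasing for $\preceq$, with $\E Q_M\to b$. Put $W=W(\rho_0,\rho_1)$. Fix $\epsilon>0$ and apply Lemma~\ref{lem:finite} to $Z=\{\rho_0+\epsilon\le x\le\ell\le\rho_1\}$. This is allowed because $\rho_1\le R(\rho_0)<R(x)$ on $Z$. Call a case typical if its noise lies in $\mathcal T_M$. Define
\[
x_M=\inf\{x\in[\rho_0+\epsilon,\rho_1]:\ Q(x+\tau_0\xi)=1\text{ for some }\xi\in\mathcal T_M\},
\]
with $x_M=\rho_1$ if the set is empty. By symmetry, no typical ordinary case with $\rho_0+\epsilon\le|L|<x_M$ is in $Q$. By the lemma and symmetry, every typical shifted case with $x_M<|L|\le\rho_1$ is in $Q$.

Consider a typical case with $|L|\notin(\rho_0,\rho_0+\epsilon)$, and recall that $\rho_0\le x_M\le\rho_1$. If the case is in $Q$ but not in $W$, then $|L|\ge x_M$. If it is in $W$ but not in $Q$, then $|L|\le x_M$. In all such cases $(Q-W)(q(|L|)-q(x_M))\le0$. Taking expectations gives
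\[
\E[Q\,q(|L|)]\le e_s\Gamma(b)+|\E Q-b|+\epsilon+F(\rho_0+\epsilon)-F(\rho_0).
\]
Let $M\to\infty$ and then $\epsilon\to0$. By Eq.~\eqref{eq:limit}, the upper limit of the capture is at most $\Gamma(b)$. The sequence $Q_M$ was arbitrary, so this bounds the supremum. The same conclusion is immediate for $b\in\{0,1\}$.

\emph{Attainment in (i).} The score $T$ of Eq.~\eqref{eq:best} is nondecreasing for $\preceq$. It is even because $K_{-a}(c)=K_a(1-c)$ and $\nu(-x,\tau)=1-\nu(x,\tau)$. It converges in probability to the same expression $T_\infty$ for the population profile. We check that $T_\infty$ separates $W$, taking $L\ge0$ by symmetry.

If $b\le b_*$, then $T_\infty=V(\frac12;L,\tau_z)/\kappa(0)$, which decreases strictly with $L$. It is at most 1 for ordinary cases and exceeds 1 for shifted cases with $L<\rho_1\le R(0)$. This gives separation.

If $b>b_*$, an ordinary case with $L\le\rho_0$ has $T_\infty\ge1$, by taking $x=L$. A shifted case with $L<\rho_1$ has $T_\infty>1$, by taking $x=\min\{L,\rho_0\}$ in Proposition~\ref{prop:reach}. If instead $L>\rho_z$, then for all $0\le x\le\rho_0$,
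\[
V(\nu(-x,\tau_0);L,\tau_z)\le V(\nu(x,\tau_0);L,\tau_z)<\kappa(x),
\]
because $L>x$ when $z=0$ and $L>R(x)$ when $z=1$. So $T_\infty<1$, and again $W$ is separated.

To remove ties, use $T+\eta_MS^2$ with $\eta_M\downarrow0$. Two independent cases almost surely have different $S^2$, so they tie under $T+\eta S^2$ for at most one $\eta$. Only countably many $\eta$ can therefore give a positive tie probability, and we choose $\eta_M$ outside that set. The capture of this tie-free score tends to $\Gamma(b)$.

\emph{Part (ii).} Every queue equals $\gamma\one\{D\ge t\}+(1-\gamma)\one\{D>t\}$. Along any subsequence on which $\gamma$ and the two masses converge, the upper bound above applies to both indicators. The upper limit of the capture is thus at most $\widehat\Gamma(b)$.

Conversely, suppose $\widehat\Gamma(b)>\Gamma(b)$. Since $\Gamma$ is continuous, $\widehat\Gamma(b)$ lies on a chord of $\Gamma$ with endpoints $b'<b<b''$. Let $Q',Q''$ be the queues constructed in (i) for these budgets, taken to be constant at budget 0 or 1. Their limits $W',W''$ satisfy $W'\le W''$. The sum $Q'+Q''$ is a disagreement score. Its budget-$b$ queue converges to $W'+\frac{b-b'}{b''-b'}(W''-W')$, whose limiting capture is $\widehat\Gamma(b)$.

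\medskip\noindent
\textbf{Proposition~\ref{prop:js}.} The score $\JS$ converges in probability to $J(L,\tau_z)$, where $J(\ell,\tau)=H(\nu(\ell,\tau))-\E H(\sigma(\ell+\tau\xi))$. Since $-H''(c)=1/[c(1-c)]$, the population form of Eq.~\eqref{eq:mixture} and the substitution $c=\sigma(t)$ give
\[
J(\ell,\tau)=\int_{\mathbb R}\min\{U(\sigma(t);\ell,\tau),\,V(\sigma(t);\ell,\tau)\}\,dt .
\]
The functions $\sigma'$ and $\Phi$ are log-concave, as are indicators of half-spaces. By Eq.~\eqref{eq:UV} and Pr\'ekopa's theorem, both terms in the minimum are jointly log-concave in $(t,\ell)$. So is their minimum. A second use of the theorem shows that $J(\cdot,\tau)$ is log-concave. It is even, hence nonincreasing on $[0,\infty)$. It is also real-analytic and positive, and it tends to zero, so it decreases strictly there. The JS queue therefore converges to some $W(j_0,j_1)$ of mass $b$.

If $b\le b_*$, Proposition~\ref{prop:reach} gives $J(\ell,\tau_1)>J(0,\tau_0)\ge J(x,\tau_0)$ for $0\le\ell<\rho_1$ and all $x$. Hence $(j_0,j_1)=(0,\rho_1)$ and the limit is $\Gamma(b)$.

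If $b>b_*$, take $x=\rho_0>0$ and $\ell=\rho_1=R(\rho_0)$. By continuity $K_1\ge K_0$. The inequality is strict near $c=1$, where $P(X_1>c)>P(X_0>c)$. So $J(\rho_1,\tau_1)>J(\rho_0,\tau_0)$. Then $j_0\ge\rho_0$ would force $j_1>\rho_1$ and a mass above $b$. Therefore $j_0<\rho_0<\rho_1<j_1$. Relative to $W(\rho_0,\rho_1)$, the JS queue exchanges a positive mass of cases for an equal mass with larger margins. Its capture is strictly smaller because $q$ decreases strictly.

\medskip\noindent
\textbf{Proposition~\ref{prop:loss}.} Entropy converges in probability to $H(\nu(L,\tau_z))$, which decreases strictly with $|L|$ from $\ln2$ to 0 in each regime. Its queue converges to $W(r_0,r_1)$ of mass $b$, where $r_0,r_1>0$ and $\nu(r_0,\tau_0)=\nu(r_1,\tau_1)$. Step 1 in the proof of Proposition~\ref{prop:reach} gives $r_0<r_1$. The difference $V(c;r_1,\tau_1)-V(c;r_0,\tau_0)$ is an arch, as in Step 4. It vanishes at 0 and, because the means are equal, at 1. It is thus positive at $c=\nu(r_0,\tau_0)$, which means that $r_1<R(r_0)$.

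If $\rho_0\ge r_0$, then $\rho_1=R(\rho_0)>r_1$, contradicting the equal masses. So $\rho_0<r_0<r_1<\rho_1$, and the same exchange as before gives $\Gamma(b)<\Gamma_H(b)$. Since $q$ decreases, $G\ge F$ and hence $\Gamma(b)\ge b$. The loss is therefore at most $1-b$.

For sharpness, fix $\pi_1\in(b,1)$ and $0<\mu<R(0)$, and let $s\to0$. The function $R$ does not depend on $\mu$, $s$ or $\pi_1$. Thus $b_*\to\pi_1$, and eventually $\Gamma(b)\le\pi_1$. For entropy, $F(r_1)\ge b$ forces $r_1\ge\mu/2$ eventually. Equality of the means then bounds $r_0$ away from zero. Since $G(r)\to1$ for each fixed $r>0$, we get $\Gamma_H(b)\to1$. Finally let $\pi_1\downarrow b$.

\medskip\noindent
\textbf{Proposition~\ref{prop:numbers}.} Since $\sigma'\le\frac14$, we have $\kappa(0)\le0.3/(4\sqrt{2\pi})<0.03$. Put $h(v)=\varphi(v)-v\Phi(-v)$, so that $h'(v)=-\Phi(-v)$. Eq.~\eqref{eq:UV} gives
\[
V(\tfrac12;\ell,\tau)\ge\tau\sum_{j\ge1}\sigma'(j)\Big[h\Big(\frac{\ell+j-1}{\tau}\Big)-h\Big(\frac{\ell+j}{\tau}\Big)\Big].
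\]
At $(\ell,\tau)=(0.67,1.2)$, the first term exceeds $1.2\times0.196\times0.142>0.033$. The left side increases with $\tau$, so $R(0)>0.67$ whenever $\tau_1\ge1.2$. As $F(0.67)>0.25$, we have $b_*>0.1$. Solving $F(\rho_1)=0.25$ gives $\rho_1\approx0.6634$ and $\Gamma(0.1)=0.4\,G(\rho_1)\approx0.3923$.

At $(\ell,\tau)=(1.5,1.8)$, the first two terms exceed $1.8(0.196\times0.075+0.104\times0.027)>0.031$. So at ratio 6, $R(0)>1.5$ and $b_*>0.4F(1.5)>0.336$. The line $0.4+0.6b/b_*$ lies above $\Gamma$ on $[0,1]$, giving $\widehat\Gamma(0.1)<0.58$.

For entropy, note that $\nu(\cdot,\tau)$ is the distribution function of $\Lambda+\tau\xi$, where $\Lambda$ is an independent standard logistic variable with variance $\pi^2/3$. By Jensen's inequality, its density at $t$ is at least $\tau^{-1}\varphi(0)\exp[-(t^2+\pi^2/3)/(2\tau^2)]$. This exceeds $0.128$ for $\tau=1.8$ and $0\le t\le0.5$. For $\tau_1\le1.8$ we therefore have
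\[
\nu(0.5,\tau_1)\ge\nu(0.5,1.8)>0.564>\sigma(0.25)\ge\nu(0.25,\tau_0).
\]
If $r_0\le0.25$, this forces $r_1<0.5$. But $W(0.25,0.5)$ has mass below $0.0994$, so $r_0>0.25$. The limiting entropy queue either contains $W(0.25,0.5)$, or replaces some of its shifted cases by a greater mass of ordinary cases with smaller margins. In both cases $\Gamma_H(0.1)\ge0.6\,G(0.25)+0.4\,G(0.5)>0.812$.

\medskip\noindent
\textbf{Proposition~\ref{prop:finite}.} First consider the logits $1+\tau\xi_m$. Let $\alpha_\tau>0$ be the probability that their predicted label is negative, and $\omega_\tau$ the probability that both signs occur among them. Then $\omega_\tau\ge\Phi(-1/\tau)/2$. Under either label rule, a negative label requires a logit at most $-\frac12$, or a negative logit together with another logit below $\frac12$. Hence
\[
\alpha_\tau\le M\Phi\Big(-\frac3{2\tau}\Big)+M^2\Phi\Big(-\frac1\tau\Big)\Phi\Big(-\frac1{2\tau}\Big),
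\qquad\text{so}\qquad
\zeta=\sqrt{\alpha_\tau/\omega_\tau}\to0\quad\text{as }\tau\to0 .
\]

Fix $k,\tau>0$ and let $s\to0$, with
\[
\mu=1,\qquad\tau_0=s^5,\qquad\tau_1=\tau,\qquad\pi_1=\frac{e_s}{\sqrt{\alpha_\tau\omega_\tau}},\qquad b=e^k\,e_s .
\]
These are valid parameters for small $s$. For each fixed $v>0$, the Gaussian tail estimate gives $F(vs^2)/e_s\to e^v-e^{-v}$ and $G(vs^2)\to1-e^{-v}$. Call an ordinary case \emph{tight} if all its logits are within $s^3$ of $L$. Tightness fails with probability at most $2M\Phi(-s^{-2})=o(e_s)$. A tight case has $\hat y=\operatorname{sign}L$ unless $|L|\le s^3$, which also has probability $o(e_s)$. The shifted error rate tends to $\alpha_\tau$, so the total error probability is $(1+\zeta+o(1))e_s$. Put $d=ks^2$, and let $\mathcal B$ be the set of tight ordinary cases with $|L|\le d$. The share of all errors that lie in $\mathcal B$ tends to
\begin{equation}
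\frac{1-e^{-k}}{1+\zeta}.
\label{eq:share}
\end{equation}

Every case in $\mathcal B$ satisfies $|\sigma^{-1}(\bar p)|\le d+s^3$. Ordinary cases satisfying this inequality have mass at most $F(d+2s^3)+o(e_s)=(e^k-e^{-k}+o(1))e_s$. Shifted cases satisfying it have mass $o(\pi_1)=o(e_s)$, since their limiting $\bar p$ has no atom at $\frac12$. The total is eventually below $b$. The entropy queue then contains all of $\mathcal B$.

Now take $a$ from $\mathcal B$, and any shifted case $a'$ with $\min_ma'_m\le-s$ and $\max_ma'_m\ge s$. For small $s$, all $|a_m|\le2d$. The profiles of $a$ vanish outside $I=[\sigma(-2d),\sigma(2d)]$ and are at most $|I|\le d$ on it. On $I$, for small $s$,
\[
C_{a'}\ge K_{a'}\ge\frac{\sigma(s)-\sigma(2d)}{M}>d .
\]
Also $S^2(a)\le8d^2\le2s^2/(M-1)\le S^2(a')$. Thus $a\preceq a'$, and the queue of every disagreement score has $Q(a)\le Q(a')$. The cases $a'$ have mass $\pi_1(\omega_\tau+o(1))=(1+o(1))e_s/\zeta$. Since $\E Q=b$, it follows that $Q(a)\le e^k\zeta+o(1)$ on $\mathcal B$, uniformly over scores.

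Entropy therefore captures at least the share in Eq.~\eqref{eq:share}, up to $o(1)$. Every disagreement score captures at most $e^k\zeta+1-(1-e^{-k})/(1+\zeta)+o(1)$. Choose $k$ large, then $\tau$ small, and then $s$ small.

\end{document}
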